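\documentclass[letterpaper]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm,fullpage,times}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\CSQ}{\mathsf{CSQ}}
\newcommand{\SQ}{\mathsf{SQ}}
\newcommand{\MARGIN}{\mathsf{MARGIN}}
\newcommand{\AUC}{\mathrm{AUC}}
\newcommand{\KS}{\mathrm{KS}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\begin{document}
\title{Classifying Fitness Metrics by What They Can Evolve}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\begin{quote}
In Valiant's model of evolvability, a learner never sees an example. It mutates its hypothesis and is guided only by the fitness of the mutants. What can evolve under every distribution depends on the fitness metric, and this dependence was known only for metrics that average a loss over examples. Those have the power either of correlational queries or of statistical queries. In this paper we determine the power of every well-behaved analytic metric on a finite set of outputs, at fixed class proportions, and of the Area Under the ROC Curve (AUC) of real-valued scores. Exactly one new possibility appears: metrics such as the AUC and the Matthews correlation evolve precisely the classes that embed into large-margin halfspaces. Under the AUC this is achieved by simple mutations that raise fitness in every generation. The $F_1$ score, in contrast, evolves every class learnable from statistical queries.
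\end{quote}
\end{abstract}

\section{Introduction}
An evolving population, a contestant facing a leaderboard, and an engineer tuning a system against a hidden benchmark all learn from the same kind of feedback. They propose a hypothesis and find out only how well it performs. Valiant's model of evolvability \cite{Val09} formalizes this kind of learning. A basic problem about the model is how its power changes when its ingredients are varied \cite{Val09,FV08}. Feldman \cite{Fel09} showed that the rule used for selection matters little, and that the decisive ingredient is the \emph{fitness metric}.

For learners that must succeed under every distribution, two levels of power are known. (1) Accuracy evolves exactly the classes in $\CSQ$, those learnable from correlational statistical queries \cite{Fel08}. This excludes even conjunctions \cite{Fel11}. (2) The squared loss and other nonlinear losses evolve exactly the classes in $\SQ$, those learnable from general statistical queries \cite{Fel09}.

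Both results concern averages of a per-example loss. Many standard metrics, including the AUC, the $F_1$ score, the Matthews correlation and Cohen's $\kappa$, are not such averages. As far as we know, the power of none of them has been determined, nor whether levels other than (1) and (2) exist. We settle these questions. Our {\bf contributions} are as follows:
\begin{itemize}
\item[(a)] We classify all metrics that satisfy two regularity conditions (Theorem~\ref{thm:main}). A metric that depends only on correlations with the label has the power of correlational queries. Any other metric that gives the same value to all uninformative hypotheses has the power of large-margin linear classifiers, which lies strictly between $\CSQ$ and $\SQ$. Every remaining metric has the power of $\SQ$.
\item[(b)] We show that the AUC of real-valued scores is at the middle level, and that access to the entire ROC curve adds nothing (Propositions~\ref{prop:margin} and~\ref{prop:auc}). Thus conjunctions evolve under the AUC and decision lists do not.
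\item[(c)] For the AUC we give a direct evolution algorithm. It uses deterministic hypotheses, starts anywhere, and gains fitness in every generation until it is nearly perfect.
\end{itemize}
The two class-conditional distributions are arbitrary throughout. If a metric depends on the class proportions, we hold them fixed and regard them as part of the metric. The AUC does not depend on them.

\section{Related Work}
Statistical queries are due to Kearns \cite{Kea98}, and correlational queries to Bshouty and Feldman \cite{BF02}. Evolution with real-valued hypotheses and nonlinear losses is studied in \cite{Mic12,Fel09,Fel11,Val14}. The closest work is Feldman's classification of losses \cite{Fel09}. We borrow from \cite{Fel08} the idea of storing the transcript of a query algorithm in the evolving representation, and of using neutral mutations to restart it. Those simulations use the fact that fitness is an expectation over examples, which fails here.

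Margin complexity is known to characterize \emph{weak} learning from correlational queries \cite{Fel08,KS11}. It also characterizes learning from statistical queries whose label-dependent part is non-adaptive \cite{DF19}. Our impossibility proof uses the device from that literature of answering every query as though the labels were unrelated to the inputs. For real-valued scores it must also handle exponentially many thresholds in one query.

Our AUC mutations build a branching program by splitting and merging cells, as in the boosting algorithm of \cite{MM02}. Branching programs and trees have been used to optimize the AUC in \cite{LS07,CV09}, where the learner has labeled samples. Probing a metric with perturbed classifiers is used in \cite{HMN21} to estimate an unknown metric from known data. We use such probes in the opposite direction.

\section{Fitness, Evolution, and Queries}
Let $X=\{0,1\}^n$ and let $\cC$ be a class of concepts $f:X\to\{0,1\}$. An \emph{instance} is a pair $(P,N)$ of distributions supported on $f^{-1}(1)$ and $f^{-1}(0)$, respectively, for some $f\in\cC$. We write $P\phi$ and $N\phi$ for expectations, and $\Delta\phi=P\phi-N\phi$. ``Polynomial'' means polynomial in $n$ and $1/\eps$. Positive constants $c,C$, and those in $O(\cdot)$, may depend on the metric. Functions are given as circuits, and we ignore the negligible effect of rounding to polynomially many bits.

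\subsection{Metrics}
Fix $K\ge2$ output symbols, two of which are called $0$ and $1$. Let $\Sigma$ be the simplex of distributions on the symbols, and let $e_0,e_1\in\Sigma$ be the point masses on $0$ and $1$. A \emph{hypothesis} is a map $h:X\to\Sigma$, so predictions may be randomized. A \emph{metric} is a function $\Psi:\Sigma\times\Sigma\to[-1,1]$, and the \emph{fitness} of $h$ is
\[
\Psi(h)=\Psi(Ph,Nh).
\]
In other words, fitness is a function of the confusion matrix. We call $\Psi$ \emph{admissible} if it satisfies two conditions.
\begin{itemize}
\item[(M1)] $\Psi$ is H\"older continuous, real-analytic in the interior of $\Sigma\times\Sigma$, and computable to accuracy $\zeta$ in time $\mathrm{poly}(1/\zeta)$.
\item[(M2)] $\Psi(e_1,e_0)=1$. Conversely, if $\Psi(p,q)\ge1-\eps$, then some set $S$ of symbols with $1\in S$ and $0\notin S$ has $p(S)-q(S)\ge1-C\eps^c$.
\end{itemize}
Thus an accurate classifier has high fitness, and a hypothesis of high fitness yields at most $2^K$ classifiers, one of which is accurate.

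A metric is \emph{correlational} if, for some $\pi\in(0,1)$, it depends only on $\pi p-(1-\pi)q$. It is \emph{chance-corrected} if $\Psi(r,r)$ does not depend on $r$.

We also consider the AUC of \emph{scores}. A score is a possibly randomized circuit $h$ whose output is an integer of polynomially many bits. For independent $x\sim P$ and $x'\sim N$,
\[
\AUC(h)=\Pr[h(x)>h(x')]+\tfrac12\Pr[h(x)=h(x')].
\]
If $p_i$ and $q_i$ are the probabilities of output $i$ under $P$ and $N$, then
\begin{equation}\label{eq:auc}
\AUC(h)=\frac12+\frac12\sum_{i<j}\omega_{ij},\qquad \omega_{ij}=p_jq_i-p_iq_j .
\end{equation}

\subsection{Evolution}
An evolution algorithm works with \emph{representations}, which are strings that each express an efficiently computable hypothesis. It specifies a polynomial number $G$ of generations, inverse-polynomial parameters $t$ and $\tau$, and a randomized polynomial-time \emph{mutator}. Given the current representation $R$, the mutator outputs a list of mutants that includes $R$. Each mutant has a weight between an inverse polynomial and $1$, and is longer than $R$ by at most polynomially many symbols.

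Every mutant receives an estimate of its fitness, with an arbitrary error of at most $\tau$. A mutant is \emph{beneficial} if its estimate exceeds that of $R$ by at least $t$, and \emph{neutral} if the two differ by less than $t$. The next representation is drawn, in proportion to weight, from the beneficial mutants if there are any, and from the neutral ones otherwise. The class $\cC$ is \emph{evolvable under $\Psi$} if, for every instance and every initial representation, generation $G$ has fitness at least $1-\eps$ with probability at least $1-\eps$.

This is the adversarial-tolerance form of the model. Our algorithms also work when fitness is estimated from large enough polynomial-size samples of $P$ and $N$, since such estimates are accurate with high probability.

\subsection{Queries and margins}
Every oracle below answers with an arbitrary error bounded by an inverse-polynomial tolerance that the learner chooses. Errors may depend on the past, but not on future coin flips. Learners succeed with probability at least $2/3$, and halt in polynomial time whatever answers they receive.

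A \emph{$\Psi$-learner} may ask for the fitness of any hypothesis, and must find one of fitness at least $1-\eps$.

We write $\cC\in\SQ$ if $\cC$ can be learned to error $\eps$, under every distribution $D$, from expectations $\mathbb{E}_D\,\chi(x,f(x))$ of $[0,1]$-valued functions $\chi$. It is equivalent to learn every instance from the pairs $(P\phi,N\phi)$ for $\phi:X\to[0,1]$. Indeed, if one class is very rare then a constant is accurate, and otherwise $P\phi$ and $N\phi$ are ratios of statistical queries. We write $\cC\in\CSQ$ if the correlations $\mathbb{E}_D[(2f-1)\phi]$ suffice. We write $\cC\in\CSQ_\pi$ if they suffice for all $D$ with $\Pr_D[f=1]=\pi$.

Finally, $\cC\in\MARGIN$ if there are $\gamma=1/\mathrm{poly}(n)$ and a randomized polynomial-time algorithm that outputs Boolean features $\phi_1,\dots,\phi_d$ with the following property. With probability at least $1/2$, every $f\in\cC$ has weights $w$ with $\|w\|_1\le1$ and
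\[
\sum_i w_i\phi_i(x)\ \ge\ \sum_i w_i\phi_i(x')+\gamma\qquad\text{whenever } f(x)=1,\ f(x')=0 .
\]
By the minimax theorem applied to pairs $(x,x')$, this property is equivalent to
\begin{equation}\label{eq:weak}
\max_i|\Delta\phi_i|\ge\gamma\quad\text{for every instance.}
\end{equation}
Concatenating independent lists makes the failure probability exponentially small.

\section{Reading Statistics from the AUC: A Simple Example}
Partition $X$ into three sets $A,B,C$. The first two instances in Table~\ref{tbl:example} have the same $P-N$. On balanced classes, therefore, no accuracy query built from these sets can tell them apart. The AUC can. By Eq.~\ref{eq:auc}, exchanging the adjacent levels $A$ and $B$ changes the AUC by
\[
P(B)N(A)-P(A)N(B)=\Delta(B)N(A)-\Delta(A)N(B).
\]
Here $\Delta(A)=0$, and the indicator of $B$ reveals $\Delta(B)=0.4$. The change thus reveals the mass of $A$, which is $0.12/0.4$ in the first instance and $0.20/0.4$ in the second.

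\begin{table}[h]
\begin{center}
\begin{tabular}{c|c||c|c|c}
$P(A),P(B),P(C)$ & $N(A),N(B),N(C)$ & indicator of $B$ & $C<A<B$ & $C<B<A$\\\hline
$0.30,\ 0.50,\ 0.20$ & $0.30,\ 0.10,\ 0.60$ & $0.70$ & $0.76$ & $0.64$\\
$0.50,\ 0.45,\ 0.05$ & $0.50,\ 0.05,\ 0.45$ & $0.70$ & $0.80$ & $0.60$\\
arbitrary & the same as for $P$ & $0.50$ & $0.50$ & $0.50$
\end{tabular}
\end{center}
\caption{The AUC of three scores on three instances.}
\label{tbl:example}
\end{table}

One set that is correlated with the label has let us measure a set that is not. Without such a set, as in the last row, the AUC reveals nothing. This suggests that the power of a metric is decided by whether a first correlated function can be found. The next three sections make this precise.

\section{Reduction 1: From Selection to Fitness Values}
Selection only compares a mutant with its parent, and it never accepts a large loss. Neither restriction costs anything.

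\begin{proposition}\label{prop:evolve}
Let $\Psi$ be admissible. Then $\cC$ is evolvable under $\Psi$ if and only if it has a $\Psi$-learner.
\end{proposition}
\begin{proof}
A learner can simulate evolution by querying the fitness of each mutant. This direction holds equally for the AUC of scores.

Conversely, let $\mathcal{A}$ be a learner with target $\eps/2$ and tolerance $\sigma$, and let $\xi=\min(\sigma/5,\eps/6)$. A \emph{comparison} may report that $h'$ beats $h$ only if $\Psi(h')\ge\Psi(h)+\xi$. It may report that $h'$ does not beat $h$ only if $\Psi(h')\le\Psi(h)+3\xi$. The \emph{path} from $h$ to $h'$ consists of the hypotheses $(1-j/J)h+(j/J)h'$ for $0\le j\le J$. By (M1), a polynomial $J$ ensures that consecutive fitnesses on any path differ by at most $\xi/2$.

{\bf Part 1 (values from comparisons)}:
We maintain two hypotheses $h_-$ and $h_+$, initially equal, and work in phases. A phase goes through all guesses for $(Ph_-,Nh_-,Ph_+,Nh_+)$ on an inverse-polynomial grid. There are polynomially many guesses, because $K$ is constant. For each guess, the phase runs $\mathcal{A}$ independently $k$ times, treating each output as one more query.

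A query $h$ is handled as follows. If $h$ beats $h_+$, it replaces $h_+$ and a new phase begins. Otherwise, if $h_-$ beats $h$, then $h$ replaces $h_-$ and a new phase begins. In the remaining case, let $h_j$ be the first hypothesis on the path from $h_-$ to $h_+$ that $h$ does not beat. It exists because we can reuse the comparison with $h_+$. Then $\Psi(h)\le\Psi(h_j)+3\xi$. If $j>0$, we have $\Psi(h)\ge\Psi(h_{j-1})+\xi\ge\Psi(h_j)$. If $j=0$, we have $\Psi(h)\ge\Psi(h_0)-3\xi$. We answer with the value of $\Psi(h_j)$ computed from the guess. For a fine enough grid, the guess nearest the truth gives answers within $5\xi\le\sigma$.

Each new phase increases $\Psi(h_+)-\Psi(h_-)$ by at least $\xi$. Hence one of the first $2/\xi+1$ phases runs to completion, and we then output $h_+$. In any phase, the probability that all $k$ runs with the nearest guess finish and fail is at most $3^{-k}$. So for any $\delta>0$, taking $k=O(\log(1/(\delta\xi)))$ gives $\Psi(h_+)\ge1-\eps/2-3\xi\ge1-\eps$ with probability at least $1-\delta$.

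{\bf Part 2 (comparisons from selection)}:
Set $t=2\xi$ and $\tau=\xi/2$, and let $\kappa>0$ be small. A representation stores a state of the above algorithm and the hypothesis currently expressed. While the algorithm runs, the parent has weight $\kappa$ and there is a \emph{default} mutant of weight $1$. The default mutant expresses either the same hypothesis or the next one on a path. Its estimate differs from the parent's by at most $3\xi/2$, so it is always neutral.

To compare $h'$ with $h$, default mutants first follow the path from the current hypothesis to $h$. Next, the mutator offers an extra mutant of weight $\kappa$ that expresses $h'$ and records ``beats,'' while the default mutant expresses $h$ and records ``does not beat.'' If the extra mutant is beneficial, it is selected and its record is valid. If not, the default's record is valid, and the default is selected with probability at least $1-2\kappa$. When the algorithm halts, default mutants follow the path to its output, and the representation \emph{rests}. A run without accidental selections lasts at most $L$ generations, where $L$ is polynomial and independent of $\kappa$.

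It remains to allow arbitrary starting points. Each state carries a counter that increases whenever a mutant other than the parent is selected, and the state rests once the counter reaches $L$. Malformed strings are read as resting states with a constant hypothesis. A resting parent has weight $1$. Its only other mutant has weight $\kappa$, expresses the same hypothesis, and begins a fresh run.

Let $G=L+\lceil2\kappa^{-1}\ln(4/\eps)\rceil$. Except with probability $\kappa L+\eps/4$, the process rests within $L$ generations and begins a fresh run by generation $G$. The expected number of fresh runs is at most $\kappa G$, and each goes wrong with probability at most $\delta+2\kappa L$. A run begins in the last $L$ generations with probability at most $\kappa L$. Outside these events, generation $G$ rests at the output of a successful run. The total failure probability is at most
\[
\eps/4+2\kappa L+\kappa G(\delta+2\kappa L),
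\]
which is at most $\eps$ when $\delta=c\eps^2$ and $\kappa=\delta/L$.
\end{proof}

\section{Reduction 2: From Fitness Values to Statistical Queries}
In this section $\Psi$ is admissible. Let $r_0$ be the center of $\Sigma$, let $z_0=(r_0,r_0)$, and let $V$ be the space of vectors in $\mathbb{R}^K$ whose entries sum to zero. For an interior point $z=(p,q)$ and $v\in V$, define
\[
\ell(z,v)=\bigl(\partial_p\Psi(z)\cdot v,\ \partial_q\Psi(z)\cdot v\bigr)\in\mathbb{R}^2 .
\]
These vectors are not all zero, since (M2) rules out a constant $\Psi$.

\begin{lemma}\label{lem:span}
If $\Psi$ is not correlational, the vectors $\ell(z,v)$ span $\mathbb{R}^2$. If $\Psi$ is correlational with parameter $\pi$, they are multiples of $(\pi,-(1-\pi))$, and $\Psi$ is chance-corrected only if $\pi=1/2$.
\end{lemma}
\begin{proof}
Suppose all $\ell(z,v)$ are multiples of some $(\alpha,\beta)\ne0$. Then $\Psi$ has zero derivative in every direction $(\beta v,-\alpha v)$. These are exactly the directions that preserve $\alpha p+\beta q$. By convexity of the domain and continuity, $\Psi$ depends only on $\alpha p+\beta q$.

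If $\alpha\beta\ge0$, we may assume $\alpha,\beta\ge0$. For small $s>0$, the pair $p=e_1+\beta s(e_0-e_1)$, $q=e_0+\alpha s(e_1-e_0)$ then has the same fitness as $(e_1,e_0)$, contradicting (M2). Hence $\alpha\beta<0$ and $\Psi$ is correlational.

Now let $\Psi$ be correlational. Its derivative in each direction $((1-\pi)v,\pi v)$ vanishes, which gives the form of $\ell$. If $\pi\ne1/2$, then every $(p,q)$ near $z_0$ has $\pi p-(1-\pi)q=(2\pi-1)r$ for some $r\in\Sigma$, so $\Psi(p,q)=\Psi(r,r)$. If $\Psi$ were also chance-corrected, it would be constant near $z_0$, and hence everywhere by analyticity.
\end{proof}

Call $\psi:X\to[0,1]$ a \emph{$\gamma$-reference} if $|\Delta\psi|\ge\gamma$. A reference lets the learner place $(Ph,Nh)$ wherever it likes near $z_0$, and so measure along two different gradients of $\Psi$.

\begin{lemma}\label{lem:unlock}
Suppose we are given a $\gamma$-reference $\psi$, and numbers $a,b\in[0,1]$ within $\zeta$ of $P\psi,N\psi$. Let $0<\sigma<1$ and $\zeta\le c(\gamma\sigma)^C$. For any $\phi:X\to[0,1]$, two fitness queries of tolerance $\zeta$ determine, to within $\sigma$,
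\begin{itemize}
\item[(i)] both $P\phi$ and $N\phi$, if $\Psi$ is not correlational;
\item[(ii)] $\pi P\phi-(1-\pi)N\phi$, if $\Psi$ is correlational with parameter $\pi$.
\end{itemize}
\end{lemma}
\begin{proof}
For (i), Lemma~\ref{lem:span} gives rational interior points $z_1,z_2$ and rational $v_1,v_2\in V$ such that $\ell(z_1,v_1)$ and $\ell(z_2,v_2)$ are independent. Put $z_i(s)=z_0+s(z_i-z_0)$. The function
\[
s\mapsto\det\bigl(\ell(z_1(s),v_1),\ \ell(z_2(s),v_2)\bigr)
\]
is analytic near $[0,1]$ and nonzero at $1$. It therefore vanishes to some finite order $e\ge0$ at $0$, and its absolute value is at least $cs^e$ for all small $s>0$. Fix $s=c'\gamma$ for a small constant $c'$.

Let $u=(\psi-b)/(a-b)$. Then $|u|\le2/\gamma$, $Pu=1+O(\zeta/\gamma)$, and $Nu=O(\zeta/\gamma)$. For $i=1,2$, write $z_i(s)=(p,q)$, let $\eta=\sqrt\zeta$, and query
\[
h_i(x)=q+u(x)(p-q)+\eta\,\phi(x)\,v_i .
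\]
Since $\|p-q\|=O(s)$, all values of $h_i$ lie within $O(c'+\eta)$ of $r_0$. So $h_i$ is a valid hypothesis. Moreover,
\[
(Ph_i,Nh_i)=z_i(s)+\eta\,\bigl((P\phi)v_i,\ (N\phi)v_i\bigr)+O(\zeta).
\]
The first two derivatives of $\Psi$ are bounded near $z_0$, so Taylor's theorem gives
\begin{equation}\label{eq:probe}
\frac{\Psi(h_i)-\Psi(z_i(s))}{\eta}=\bigl\langle\ell(z_i(s),v_i),\ (P\phi,N\phi)\bigr\rangle+O(\eta).
\end{equation}
The oracle's error adds $O(\zeta/\eta)=O(\eta)$. The learner can compute $\Psi(z_i(s))$ itself, and can compute $\ell(z_i(s),v_i)$ to within $O(\eta)$ by finite differences. Solving the two equations gives $(P\phi,N\phi)$ with error $O(\eta/\gamma^e)\le\sigma$.

For (ii), write $\ell(z,v)=\lambda(z,v)\,(\pi,-(1-\pi))$ and choose $z_1,v_1$ with $\lambda(z_1,v_1)\neq0$. The same argument applies, with $\lambda(z_1(s),v_1)$ in place of the determinant and one instance of Eq.~\ref{eq:probe}.
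\end{proof}

If the metric is not chance-corrected, a statistical query learner will find a reference for us.

\begin{lemma}\label{lem:find}
Suppose $\Psi$ is not chance-corrected. Suppose also that, for some fixed $\pi\in(0,1)$, the class $\cC$ is learnable from statistical queries under all distributions $\pi P+(1-\pi)N$. Then polynomially many fitness queries produce a list that contains a $\gamma$-reference with probability at least $2/3$, for an inverse-polynomial $\gamma$.
\end{lemma}
\begin{proof}
There are rational $r$ and $v\in V$ such that, for all $m\in[0,1]$, the point $r+mv$ is interior and $F(m)=\Psi(r+mv,r+mv)$ has $|F'(m)|\ge c$. For $\phi:X\to[0,1]$, the hypothesis $r+\phi v$ has fitness $F(N\phi)+O(|\Delta\phi|)$. Query it with tolerance $\gamma$, and choose the $m$ on a grid of spacing $\gamma$ for which $F(m)$ best matches the answer. This $m$ is within $O(|\Delta\phi|+\gamma)$ of both $P\phi$ and $N\phi$.

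Run the learner with a constant error target, small enough that a successful output $g$ has $\Delta g\ge1/2$. Answer each request for $(P\phi,N\phi)$ with $(m,m)$. Take $\gamma$ to be a small constant times the learner's tolerance, and list all the functions $\phi$ together with the output. The answers are legal until a $\gamma$-reference is queried. Hence, with probability at least $2/3$, either some query is a $\gamma$-reference or the output is one.
\end{proof}

\section{Reduction 3: From Fitness Values to Large-Margin Features}
A chance-corrected metric gives no help in finding a first reference. For a score $h$, let
\[
\KS(h)=\max_\theta\bigl|P(h\ge\theta)-N(h\ge\theta)\bigr| .
\]
A hypothesis with $K$ outputs can be regarded as a randomized score. An admissible chance-corrected metric satisfies
\begin{equation}\label{eq:blind}
|\Psi(h)-c_0|\le C\,\KS(h)^c\quad\text{for a constant } c_0<1,
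\end{equation}
by H\"older continuity and (M2). The AUC of scores satisfies $|\AUC(h)-1/2|\le\KS(h)$. To see this, condition on $h(x')$ in the definition of the AUC and replace $P$ by $N$.

\begin{proposition}\label{prop:margin}
If a fitness measure $\Psi$ on scores satisfies Eq.~\ref{eq:blind} and $\cC$ has a $\Psi$-learner, then $\cC\in\MARGIN$.
\end{proposition}
\begin{proof}
Run the learner with $\eps=(1-c_0)/2$ and answer every query with $c_0$. This run does not depend on the instance. On any instance, the answers are legal until some query has fitness that differs from $c_0$ by more than the tolerance. So with probability at least $2/3$, either there is such a query or the output has fitness at least $c_0+\eps$.

Pick $h$ uniformly from the queries and the output. By Eq.~\ref{eq:blind}, there is an inverse-polynomial $\gamma_0$ with $\mathbb{E}\,\KS(h)\ge\gamma_0$ for every instance. Now fix the internal random bits of $h$ at random. By convexity this cannot decrease $\mathbb{E}\,\KS(h)$, so we may take $h$ to be deterministic.

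Let $h$ have $B$ output bits, most significant first. For $y\in\{0,1\}^j$, let $\Delta_y$ be the value of $\Delta$ on the set where $h$ begins with $y$. A nontrivial set $\{h\ge\theta\}$ is a disjoint union of such sets, with at most one for each length $j$. Hence
\[
\sum_{j=1}^B\ \max_{y\in\{0,1\}^j}|\Delta_y|\ \ge\ \KS(h).
\]
Choose $j$ uniformly, and let $\phi(x)$ be the parity of a uniformly random subset $T$ of the first $j$ bits of $h(x)$. Writing $\chi_T(y)=(-1)^{\sum_{i\in T}y_i}$, we have $-2\Delta\phi=\sum_y\chi_T(y)\Delta_y$. By orthogonality, $\mathbb{E}_T[-2\Delta\phi\cdot\chi_T(y)]=\Delta_y$ for every $y$. Therefore $\mathbb{E}|\Delta\phi|\ge\gamma_0/(2B)$. With $\beta=\gamma_0/(4B)$, it follows that
\[
\Pr\bigl[\,|\Delta\phi|\ge\beta\,\bigr]\ge\beta\quad\text{for every instance.}
\]

Draw $d$ independent features in this way, and let $m=\lceil8\beta^{-2}\ln(8d)\rceil$. Call an instance \emph{small} if $P$ and $N$ are both empirical distributions of $m$ points. There are at most $2^{2nm}$ small instances. For a large enough polynomial $d$ we have $2^{2nm}e^{-\beta d}\le1/2$. So with probability at least $1/2$, every small instance has a feature with $|\Delta\phi_i|\ge\beta$.

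Finally, take any instance. By Hoeffding's inequality, some small instance of the same concept matches all $2d$ expectations $P\phi_i,N\phi_i$ to within $\beta/4$. Thus Eq.~\ref{eq:weak} holds with $\gamma=\beta/2$.
\end{proof}

The same proof applies if the oracle returns the entire ROC curve to inverse-polynomial uniform accuracy. That curve lies within $\KS(h)$ of the diagonal, so we answer every query with the diagonal.

\section{The AUC Evolves Exactly the Large-Margin Classes}
We now prove the converse for the AUC directly. A hypothesis will be an ordered partition of $X$ into at most $W$ cells, and the score of a point is the position of its cell. It is represented by a list of edits to the one-cell partition. There are two kinds of mutation:
\begin{itemize}
\item \emph{Promote}: move one cell to the top.
\item \emph{Split}: use a feature to cut one cell into two adjacent cells, in either order. If this makes $W+1$ cells, also merge some two adjacent cells.
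\end{itemize}
We first show that a cheap merge always exists.

\begin{lemma}\label{lem:merge}
Among $W+1$ ordered cells, some two adjacent cells can be merged at a loss of at most $2/W^3$ in AUC.
\end{lemma}
\begin{proof}
By Eq.~\ref{eq:auc}, merging cells $i$ and $i+1$ loses $\omega_{i,i+1}/2$. We may assume that all these numbers are positive. Let $m_i=p_i+q_i$ and $\theta_i=p_i/m_i$. Then $\omega_{i,i+1}=m_im_{i+1}(\theta_{i+1}-\theta_i)$, so the $\theta_i$ increase. H\"older's inequality gives $\sum_{i=1}^W\omega_{i,i+1}^{1/3}\le(2\cdot2\cdot1)^{1/3}$. Hence some $\omega_{i,i+1}$ is at most $4/W^3$.
\end{proof}

\begin{proposition}\label{prop:auc}
A class $\cC$ is evolvable under the AUC of scores if and only if $\cC\in\MARGIN$. If the margin is $\gamma$, the above mutations succeed in $O(\gamma^{-3}\eps^{-6})$ generations. With probability at least $1-\eps$, the AUC increases in every generation in which it is below $1-\eps$.
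\end{proposition}
\begin{proof}
Necessity follows from Proposition~\ref{prop:margin}, since a learner can simulate evolution. For sufficiency, let $W=\lceil128/(\gamma\eps^2)\rceil$, $t=W^{-3}$, $\tau=t/4$ and $G=2W^3$. In each generation the mutator draws a list of features and offers all promotions and splits, with equal weights. We take the lists long enough that, with probability at least $1-\eps$, all $G$ of them satisfy Eq.~\ref{eq:weak}.

Suppose the AUC is below $1-\eps$. We claim that some mutant gains at least $2t$. Let $\mu=\sum_i\min(p_i,q_i)$.

{\bf Case 1 ($\mu\ge\eps/4$)}:
Some cell has $p_i,q_i\ge\eps/(4W)$. Conditioning $P$ and $N$ on this cell gives another instance $(P_i,N_i)$, so some feature has $|P_i\phi-N_i\phi|\ge\gamma$. By Eq.~\ref{eq:auc}, splitting the cell by $\phi$ in the better order gains
\[
\tfrac12\,p_iq_i\,|P_i\phi-N_i\phi|\ \ge\ \frac{\gamma\eps^2}{32W^2}\ \ge\ 4t .
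\]
By Lemma~\ref{lem:merge}, a merge gives back at most $2t$.

{\bf Case 2 ($\mu<\eps/4$)}:
Let $H=\{i:p_i>q_i\}$ and $Q_i=\sum_{j>i}q_j$. Then
\[
\eps<1-\AUC\le\sum_ip_i(q_i+Q_i)\le\sum_{i\notin H}p_i+\sum_{i\in H}q_i+\sum_{i\in H}p_iQ_i=\mu+\sum_{i\in H}p_iQ_i .
\]
Promoting cell $i$ gains $\sum_{j>i}(p_iq_j-p_jq_i)\ge p_iQ_i-q_i$. Summed over $i\in H$, these gains exceed $\eps-2\mu>\eps/2$. So one of them is at least $\eps/(2W)\ge2t$.

In both cases a beneficial mutant exists, and every beneficial mutant truly gains at least $t/2$. The AUC therefore reaches $1-\eps$ within $G$ generations. Afterwards a neutral step loses less than $3t/2$, and the AUC rises again whenever it is below $1-\eps$. It thus stays above $1-2\eps$. Replacing $\eps$ by $\eps/2$ completes the proof.
\end{proof}

A score with AUC at least $1-\eps$, for $\eps<1/2$, also gives a classifier. We count misordered pairs, as in \cite[Proposition~1]{Whi16}: every $\theta$ satisfies $P(h\le\theta)\,N(h\ge\theta)\le2\eps$. For the least $\theta$ with $P(h\le\theta)>\sqrt{2\eps}$, the rule ``$h\ge\theta$'' has error at most $\sqrt{2\eps}$ on each class. Since statistical queries can estimate all the $p_i$ and $q_i$, we also recover the known inclusion $\MARGIN\subseteq\SQ$.

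\section{Every Admissible Metric Has One of Three Levels of Power}
Call $\cC$ \emph{anchored} if there are two known points, one positive and one negative under every concept. Nonempty monotone conjunctions are anchored, and any class becomes anchored when two such points are added to its domain.

\begin{theorem}\label{thm:main}
Let $\Psi$ be an admissible metric and $\cC$ a concept class.
\begin{enumerate}
\item If $\Psi$ is correlational with parameter $\pi$, then $\cC$ is evolvable under $\Psi$ if and only if $\cC\in\CSQ_\pi$. For anchored $\cC$, this is equivalent to $\cC\in\CSQ$.
\item If $\Psi$ is chance-corrected but not correlational, then $\cC$ is evolvable under $\Psi$ if and only if $\cC\in\MARGIN$.
\item If $\Psi$ is neither, then $\cC$ is evolvable under $\Psi$ if and only if $\cC\in\SQ$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:evolve}, it suffices to consider $\Psi$-learners. All three cases use the following \emph{search procedure}. Suppose we have a list containing a $\gamma$-reference, and a learner whose queries Lemma~\ref{lem:unlock} can answer. Run the learner for every $\psi$ in the list and every $(a,b)$ on a grid of spacing $\zeta$ with $|a-b|\ge\gamma/2$. The probes are valid hypotheses even when $\psi$ or $(a,b)$ is wrong. Query the fitness of all the outputs and keep the best. At least one run receives legal answers, and by (M1) and (M2) a small enough inverse-polynomial error gives fitness at least $1-\eps/2$. Repeating each stage amplifies the success probability. The result is a $\Psi$-learner.

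{\bf Case 1 (correlational)}:
Let $\cC\in\CSQ_\pi$. If $\pi\ne1/2$, then Lemmas~\ref{lem:span} and~\ref{lem:find} supply the list. If $\pi=1/2$, the queries ask for $\Delta\phi/2$. We answer them all with $0$, and as in Lemma~\ref{lem:find}, some query or the output is a reference with probability at least $2/3$. The search procedure now applies, by Lemma~\ref{lem:unlock}(ii).

Conversely, $K$ correlational queries estimate the vector $w=\pi Ph-(1-\pi)Nh$. Let $w^+$ and $w^-$ be its positive and negative parts, and let $\rho=\pi-\|w^+\|_1\ge0$. The pair
\[
\Bigl(\frac{w^++\rho e_0}{\pi},\ \frac{w^-+\rho e_0}{1-\pi}\Bigr)\in\Sigma\times\Sigma
\]
has the same value of $\pi p-(1-\pi)q$ as $(Ph,Nh)$, and is a Lipschitz function of $w$. We apply this formula to the estimate of $w$, project onto $\Sigma\times\Sigma$, and evaluate $\Psi$. By (M1), this simulates the fitness oracle. By (M2), the output yields an accurate classifier, which further correlational queries identify. So $\cC\in\CSQ_\pi$.

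Clearly $\CSQ\subseteq\CSQ_\pi$. Now let $\cC\in\CSQ_\pi$ have anchors $x^+,x^-$, and let $D$ be any distribution. One correlational query estimates $\nu=\Pr_D[f=1]$. With $\lambda=\min(\pi,1-\pi)$, the distribution
\[
D'=\lambda D+(\pi-\lambda\nu)\,\delta_{x^+}+\bigl(1-\pi-\lambda(1-\nu)\bigr)\,\delta_{x^-}
\]
has class proportion $\pi$. Its correlations can be estimated from those of $D$, and error $\lambda\eps$ under $D'$ implies error at most $\eps$ under $D$. So $\cC\in\CSQ$.

{\bf Case 2 (chance-corrected, not correlational)}:
Necessity is Proposition~\ref{prop:margin}. If $\cC\in\MARGIN$, then the features contain a reference by Eq.~\ref{eq:weak}, and $\cC\in\SQ$. The search procedure applies, by Lemma~\ref{lem:unlock}(i).

{\bf Case 3 (neither)}:
If $\cC\in\SQ$, then Lemma~\ref{lem:find} supplies the list, and the search procedure applies, by Lemma~\ref{lem:unlock}(i). Conversely, statistical queries estimate $(Ph,Nh)$ and hence, by (M1), the fitness of $h$. They also identify the classifier promised by (M2).
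\end{proof}

\subsection{The three levels are distinct}
We have $\CSQ\subseteq\MARGIN$, by Proposition~\ref{prop:margin} applied to balanced accuracy, and $\MARGIN\subseteq\SQ$. Known unconditional lower bounds make both inclusions strict.

Conjunctions have margin $1/n$ over the features $x_i$. They cannot be learned under all distributions from polynomially many correlational queries of inverse-polynomial tolerance \cite{Fel11}. Decision lists are in $\SQ$ \cite{Kea98}. Every embedding of them into halfspaces has normalized Euclidean margin $2^{-\Omega(n^{1/3})}$ (\cite{BVW07}; see also \cite{DF19}), whereas membership in $\MARGIN$ would give Euclidean margin $\Omega(\gamma/\sqrt d)$. Both separations survive the addition of anchors.

\subsection{Examples}
Table~\ref{tbl:metrics} applies Theorem~\ref{thm:main} to common metrics. Each is analytic in the interior and extends to a continuous semialgebraic function on $\Sigma\times\Sigma$. For such functions, the \L ojasiewicz inequality \cite{BCR98} gives H\"older continuity and reduces (M2) to the case $\eps=0$, which is immediate for these metrics.

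\begin{table}[h]
\begin{center}
\begin{tabular}{l|l||l}
Metric & Formula & Power\\\hline
Accuracy & $\pi a+(1-\pi)(1-b)$ & $\CSQ_\pi$\\
AUC, two levels & $(1+a-b)/2$ & $\CSQ_{1/2}$\\
Cohen's $\kappa$, $\pi=1/2$ & $a-b$ & $\CSQ_{1/2}$\\\hline
AUC, three or more levels & Eq.~\ref{eq:auc} & $\MARGIN$\\
Cohen's $\kappa$, $\pi\ne1/2$ & $2\pi(1-\pi)(a-b)/(\pi+(1-2\pi)m)$ & $\MARGIN$\\
Matthews correlation & $(a-b)\sqrt{\pi(1-\pi)/(m(1-m))}$ & $\MARGIN$\\\hline
$F_1$ score & $2\pi a/(\pi+m)$ & $\SQ$\\
Geometric mean & $\sqrt{a(1-b)}$ & $\SQ$
\end{tabular}
\end{center}
\caption{The power of common metrics. Here $\pi$ is the proportion of positives, $a$ and $b$ are the true and false positive rates, and $m=\pi a+(1-\pi)b$.}
\label{tbl:metrics}
\end{table}

The theorem also explains why averaged losses show only two levels. For them $\Psi$ is affine, and an affine function that is constant on the diagonal depends only on $p-q$. Case 2 is therefore empty.

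\section{Conclusion}
In this paper we have determined how distribution-independent evolvability depends on the fitness metric, for all admissible metrics and for the AUC of real-valued scores. Any admissible metric that is not correlational answers all statistical queries once one function correlated with the label is known. Chance-corrected metrics give no help in finding that function, and this confines them to the large-margin classes.

For anyone choosing a metric, the consequences run in both directions. Replacing accuracy by the AUC strictly enlarges what can be learned from feedback alone. Yet correcting for chance, which makes a metric easier to interpret, discards information that a learner could have used.

Our results have limits. We have not classified metrics that fail to be analytic, or metrics that depend on unknown class proportions. The negative results concern learners that tolerate arbitrary small errors in fitness, so they do not cover a learner that exploits the distribution of the sampling noise. Finally, our general construction relies on neutral drift. It remains open whether every admissible metric allows a steady ascent like the one we found for the AUC.

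\end{document}
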